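\documentclass[conference,onecolumn,12pt]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\Exp}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\out}{\textsf{out}}
\newcommand{\ind}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{profile}{Profile}

\begin{document}
\title{Sharing of Unlicensed Spectrum under Independent Private Traffic with Arbitrary Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
Operators in an unlicensed band gain by giving more of it to whoever is busiest, but each sees only its own traffic and no money changes hands. This paper studies that repeated game when traffic may depend on its past in any way. The operators' traffic processes are mutually independent, take finitely many values and have known laws. Utilities are smooth and strictly concave, efficient shares are positive, and spectrum use is observable. It is first shown that, under a participation condition that holds at high signal-to-noise ratio, patient operators have a perfect Bayesian equilibrium whose loss is at most a constant times the mean-square fluctuation of the discounted empirical distribution of traffic. The loss therefore vanishes, as the discount factor $\delta$ tends to 1, for all stationary and jointly ergodic traffic meeting the condition. If traffic has fixed one-slot distributions and cannot be predicted far ahead, strict individual rationality is enough for a vanishing loss. A converse is then proved for stochastically monotone traffic and supermodular utilities. For stationary traffic of this kind, under the participation condition, the least equilibrium loss equals the variance of the discounted average load up to constant factors. For heavy-tailed bursts with Hurst parameter $H$, it is of order $(1-\delta)^{2-2H}$.
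\end{abstract}

\section{Introduction}

Strategic operators can avoid ruinous interference in an unlicensed band by dividing it and threatening to flood it if the division is violated \cite{EPT}. A fixed division is wasteful when demand fluctuates. Teng, Guo and Honig \cite{TGH} therefore asked how operators with privately observed traffic should cooperate without payments. Their model lets traffic be any exogenous process, independent across operators. Their borrowing and lending scheme is analyzed for two traffic levels drawn independently in every slot, and it captures only part of the gain from trade.

Measured data traffic has heavy-tailed bursts and long-range dependence \cite{LTWW,WTSW}. Memory also changes the incentive problem. An honest report tells rivals about the sender's future, and they can time their own claims accordingly. Moreover, one report, such as the end of a long burst, can change the forecast for much of the remaining horizon. This paper addresses two questions: 1) Is efficient sharing possible when the memory of the traffic is unrestricted? 2) Which property of the traffic determines how much revenue must be lost?

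For private information that is independent over time, approximate efficiency without money follows from the folk theorem \cite{FLM} or from linking decisions \cite{JS}, and convergence rates were found in \cite{BGS,BJ}. Escobar and Toikka \cite{ET} proved approximate efficiency for finite irreducible Markov chains; see also \cite{HTV,OS}. The transfer-free guaranteed utility mechanism \cite{CLRT,Csoka} allows general dynamics, but its error is controlled by a bound on the effect of a single report on anticipated utilities. Such a bound is derived from mixing in the queueing model of \cite{Lin}. Ergodicity alone supplies no useful bound of this kind. We know of no earlier efficiency theorem without transfers for general ergodic private information.

In this paper, we first bound the equilibrium loss by the mean-square fluctuation of the discounted empirical distribution of traffic (Theorem~\ref{thm:var}). The bound requires a participation condition, but no Markov, mixing or stationarity assumption. The same method gives a linking theorem for general private-value decision problems with enforceable decisions (Theorem~\ref{thm:link}). This carries the approximate implementation results of \cite{JS,ET} to independent, jointly ergodic types. For traffic with fixed one-slot distributions that cannot be predicted far ahead, we then replace the participation condition by strict individual rationality (Theorem~\ref{thm:folk}). Finally, for stationary monotone traffic and supermodular utilities, we show that no Nash equilibrium improves on the order of the first bound (Theorem~\ref{thm:conv}).

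Several ideas are borrowed. As in \cite{JS,ET}, we guarantee a high revenue to every truthful operator, deduce that equilibria are nearly efficient, and disregard reports that are not trusted. The use of the minimax theorem together with likelihood ratios comes from the work of Alon et al.\ \cite{Alon} on identifying a single deviator. Letting players announce their own stochastic models appears in \cite{Csoka}. The main new step is Lemma~\ref{lem:LR}, which controls the likelihood ratios tightly enough to give a loss of the order of a variance, rather than a standard deviation.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:enf} shows how a scheme is enforced. Section~\ref{sec:dyn} presents the sharing schemes and Section~\ref{sec:conv} the converse. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:end} concludes. The theorems are proved in the appendices.

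\section{System Model}\label{sec:model}

We use the model of \cite{TGH} with somewhat stronger regularity assumptions. A set $N=\{1,\dots,n\}$ of colocated operators, $n\ge2$, shares $W$ Hz in slots $t=0,1,\dots$. Operator $i$ chooses a power spectral density (PSD) $p^i_t(f)\in[0,P]$ and obtains the effective bandwidth
\[
x^i_t=\frac1{r(P)}\int r\Big(\frac{p^i_t(f)}{1+\sum_{j\ne i}p^j_t(f)}\Big)\,{\rm d}f,
\]
where $r$ is strictly increasing and $r(0)=0$. The system is interference-limited:
\begin{equation}\label{eq:orth}
\sum_i r\Big(\frac{p^i}{1+\sum_{j\ne i}p^j}\Big)\le r(P)\quad\text{for all }p\in[0,P]^n,
\end{equation}
with strict inequality at $p=(P,\dots,P)$.\footnote{This holds for the Shannon rate $r(z)=\log(1+z)$ if $P\ge3$. The sum rate is maximized by on-off powers \cite{IH}, and $m\ge2$ active operators obtain less than $m\log\frac m{m-1}\le\log4$ in total.} The attainable bandwidth vectors thus form the set $\mathcal X=\{x\ge0:\sum_ix^i\le W\}$, and each is attained by orthogonal sharing. If the others transmit at full power over the whole band, the most an operator can obtain is
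\[
w_f=\frac W{r(P)}\,r\Big(\frac P{1+(n-1)P}\Big)<\frac Wn .
\]

The traffic $\Lambda^i_t$ of operator $i$ takes values in a finite set $\Theta\subset\mathbb R$ with $|\Theta|\ge2$. The processes $\Lambda^1,\dots,\Lambda^n$ are exogenous and mutually independent, and their laws are common knowledge. We write $\Lambda_t=(\Lambda^1_t,\dots,\Lambda^n_t)$. With $b_t=(1-\delta)\delta^t$, the revenue of operator $i$ is
\[
V^i=\Exp\sum_tb_t\,\pi^i(x^i_t,\Lambda^i_t).
\]
The utilities take values in $[0,B]$ and satisfy the following conditions.
\begin{itemize}
\item[a)] Each $\pi^i(\cdot,\lambda^i)$ is continuous and strictly increasing on $[0,W]$, and has a continuous negative second derivative on $(0,W]$.
\item[b)] For each $\lambda\in\Theta^n$, the maximizer $x_*(\lambda)$ of $\sum_i\pi^i(x^i,\lambda^i)$ over $\mathcal X$ has positive components.
\end{itemize}
Condition b) is automatic if marginal utility is infinite at zero. It implies that all operators have the same marginal utility $q(\lambda)>0$ at $x_*(\lambda)$. Since each $\pi^i$ may be rescaled, maximizing the sum covers all positive Pareto weights for which b) holds.

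In each slot, every operator privately observes its traffic. The operators then simultaneously send public messages from finite sets, and then choose their PSDs, which all observe. A \emph{perfect Bayesian equilibrium} (PBE) consists of strategies, and beliefs about past traffic, such that every strategy is optimal after every history. The beliefs must be limits of Bayesian beliefs under completely mixed messages, and are not affected by PSD choices.

Let $\|\cdot\|$ denote the $\ell_1$ norm. The discounted empirical distribution of traffic from slot $s$ on is
\[
\nu_s(\lambda)=\sum_{t\ge0}b_t\ind\{\Lambda_{s+t}=\lambda\}.
\]
Define
\begin{equation}\label{eq:defs}
\mu=\Exp\nu_0,\qquad
\sigma^2=\sup_{s\ge0}\Exp\|\nu_s-\mu\|^2,\qquad
v^i=\Exp_\mu\,\pi^i(x^i_*(\lambda),\lambda^i),
\end{equation}
where $\Exp_\mu$ averages over $\lambda\sim\mu$. Then $v^i$ is the revenue of operator $i$ under a fully informed planner who maximizes the sum. The \emph{loss} of a strategy profile is $\mathcal L=\sum_i(v^i-V^i)\ge0$.

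\section{Enforcing a Sharing Scheme}\label{sec:enf}

A \emph{scheme} assigns a point of $\mathcal X$ to each history of messages up to and including the current slot. It has \emph{exit level} $w_0$ if a message \out{} is always available, and an operator that has sent it receives at least $w_0$ from that slot on. The \emph{message game} of a scheme is the game in which operators choose only messages and the allocation is imposed. No authority imposes it in an unlicensed band, so we use a trigger strategy as in \cite{EPT,TGH}.

\begin{profile}\label{prof:1}
Fix a scheme and a sequential equilibrium of its message game. Play starts in the cooperation state.
\begin{itemize}
\item[I.] Cooperation state: Send messages according to that equilibrium. Transmit at full power on an exclusive sub-band of the assigned width, and nowhere else. If any operator uses another PSD, move to state II.
\item[II.] Punishment state: In all later slots, send uniformly random messages and transmit at full power over the whole band.
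\end{itemize}
\end{profile}

\begin{lemma}\label{lem:enf}
Every message game has a sequential equilibrium. This remains true if the messages open to an operator are restricted according to its own traffic history. If the scheme has exit level $w_0>w_f$ and
\begin{equation}\label{eq:patient}
\delta\min_{i,\lambda^i}\big[\pi^i(w_0,\lambda^i)-\pi^i(w_f,\lambda^i)\big]\ge(1-\delta)B,
\end{equation}
then Profile~\ref{prof:1} is a PBE with the same revenues as the equilibrium of the message game.
\end{lemma}

\begin{proof}
Existence follows by the truncation argument of \cite{FL}. For large $m$, require every available message to have probability at least $1/m$, and impose uniform messages after slot $m$. This finite game has an equilibrium. It is optimal, subject to these constraints, at every history, because every history is reached. Take a subsequence along which the countably many strategy and belief coordinates converge. Discounting makes continuation revenues continuous, so the limit is a sequential equilibrium.

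For the last claim we check one-shot deviations. In state II, full power is a dominant action and messages have no effect. In state I, messages are optimal by assumption. A deviant PSD gains at most $(1-\delta)B$ and leaves at most $w_f$ in every later slot. After complying, the operator could send \out{} and receive at least $w_0$ in every later slot, and its equilibrium continuation is no worse. By \eqref{eq:patient}, the deviation does not pay.
\end{proof}

\section{Dynamic Sharing Schemes}\label{sec:dyn}

An operator is \emph{truthful} if it always reports its current traffic level. A scheme \emph{secures} an amount to operator $i$ if a truthful $i$ expects at least that amount in the message game, whatever the others jointly do. Every equilibrium of the message game then gives $i$ at least that amount, although equilibrium reports need not be truthful.

\subsection{The Case of Arbitrary Memory}

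The \emph{participation condition} at level $w_1>w_f$ is
\begin{equation}\label{eq:part}
\Exp_\mu\big[x^i_*(\lambda)\mid\lambda^{-i}\big]\ge w_1
\quad\text{for all $i$ and all $\lambda^{-i}$ of positive $\mu$-probability.}
\end{equation}
It says that, whatever the rivals' traffic, an operator's efficient share exceeds $w_f$ on average. The share may be far below $w_f$ in individual slots. For the Shannon rate, $w_f\to0$ as $P\to\infty$. Hence, for fixed utilities and large $P$, \eqref{eq:part} holds for all traffic with $w_1=\min_{i,\lambda}x_*^i(\lambda)$.

\begin{theorem}\label{thm:var}
Fix $w_1>w_f$. There are $C<\infty$ and $\delta_0<1$, depending only on $n,\Theta,W,w_f,w_1$ and the utilities, with the following property. For every $\delta\ge\delta_0$ and all mutually independent traffic processes satisfying \eqref{eq:part}, some scheme with messages $\Theta\cup\{\out\}$ and exit level $(w_f+w_1)/2$ secures $v^i-C\sigma^2$ to every operator $i$. With this scheme, Profile~\ref{prof:1} is a PBE in which
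\[
V^i\ge v^i-C\sigma^2\quad\text{for all }i.
\]
\end{theorem}

For stationary traffic, $\mu$ does not depend on $\delta$. If the vector process $(\Lambda_t)$ is also ergodic, then $\sigma^2\to0$ as $\delta\to1$ by the mean ergodic theorem. Under \eqref{eq:part}, efficiency is therefore approached however slowly the traffic mixes, and even if its past determines its future. If stationary traffic satisfies $|\Prob(\Lambda^i_0=\Lambda^i_k=a)-\Prob(\Lambda^i_0=a)^2|\le\rho(k)$ for all $i$ and $a$, expanding the variance of $\nu_0(\lambda)$ gives
\[
\sigma^2=O\Big((1-\delta)\sum_{k\ge0}\delta^k\rho(k)\Big).
\]

The proof is in Appendices~\ref{app:LR} and~\ref{app:var}. By the minimax theorem, it is enough to answer one known attack on each operator. The likelihood ratio of the attack on $j$ acts as a Pareto weight on $j$. This weight stays fixed whenever $j$ itself reports, so the weights cannot move much without moving apart. When they move apart, shifting spectrum toward the largest weight yields a gain that is quadratic in the movement. The harm done by the attacks is essentially $\sigma$ times the movement. The net loss is thus of order $\sigma^2$.

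\subsection{The Case of Limited Predictability}

We next dispense with \eqref{eq:part}. The building block applies to any decision problem with private values. Let $\mathcal A$ be a compact convex subset of a Euclidean space, and let $u^i:\mathcal A\times\Theta\to[0,B]$ be continuous and concave in the decision. Lotteries over any finite set of decisions are included. In the next theorem, messages lie in $\Theta$ and a scheme selects a point of $\mathcal A$ in each slot.

\begin{theorem}\label{thm:link}
For every $\varepsilon>0$ there are an integer $M$ and $\varepsilon'>0$, depending only on $n$, $B$ and $\varepsilon$, with the following property. Take any rule $a:\Theta^n\to\mathcal A$, any distribution $\mu$ on $\Theta^n$, and any mutually independent type processes on $M$ consecutive windows of equal length. Suppose the empirical distribution $e_k$ of the type vector in each window $k$ satisfies $\Exp\|e_k-\mu\|\le\varepsilon'$. Then some scheme secures to every $i$ an average utility per slot of at least $\Exp_\mu u^i(a(\lambda),\lambda^i)-\varepsilon$.
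\end{theorem}

Theorem~\ref{thm:link} is proved in Appendix~\ref{app:link}. Stationary, jointly ergodic types meet its hypothesis once the windows are long. If $a$ maximizes total utility, every Nash equilibrium of the scheme is then within $n\varepsilon$ of the optimum.

Return to spectrum sharing. Suppose $\Lambda^i_t$ has the same distribution $\mu^i$ in every slot. The traffic has \emph{limited predictability} if, for some sequence $\phi(\tau)\to0$,
\begin{equation}\label{eq:forget}
\Exp\big\|\Prob(\Lambda^i_{s+\tau}\in\cdot\mid\Lambda^i_0,\dots,\Lambda^i_s)-\mu^i\big\|\le\phi(\tau)
\quad\text{for all } i,\ s\ge0,\ \tau\ge1 .
\end{equation}
No rate is required. By reverse martingale convergence, every two-sided stationary process with a trivial remote past qualifies.

\begin{profile}\label{prof:2}
Time is cut into frames of $M$ windows. Fix $w_0\in(w_f,W/n)$ and, for each operator, a finite menu of laws for its traffic over one frame. Messages follow a sequential equilibrium of the message game of the following scheme.
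\begin{itemize}
\item[I.] Cooperation state:
\begin{itemize}
\item[a.] In the first slot of a frame, name a law from the menu.
\item[b.] In every slot, report a traffic level. Use the bandwidth assigned by the scheme of Theorem~\ref{thm:link} for the named laws and the rule $x_*$.
\end{itemize}
\item[II.] Exit state: This begins in the first slot in which some operators send \out{} instead. From then on, they use $w_0$ each and the others use $W/n$ each.
\item[III.] Punishment state: This follows any deviant PSD, as in Profile~\ref{prof:1}.
\end{itemize}
\end{profile}

\begin{theorem}\label{thm:folk}
Suppose \eqref{eq:forget} holds and $v^i>\Exp_\mu\pi^i(w_f,\lambda^i)$ for all $i$. For every $\varepsilon>0$ there are $w_0$, frames, menus and $\delta_0<1$ such that, for each $\delta\ge\delta_0$, Profile~\ref{prof:2} with a suitable equilibrium of the message game is a PBE with $V^i\ge v^i-\varepsilon$ for all $i$. The scheme and $\delta_0$ depend on the traffic only through $\mu^1,\dots,\mu^n$ and $\phi$.
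\end{theorem}

The proof is in Appendix~\ref{app:folk}. An operator can always obtain $\Exp_\mu\pi^i(w_f,\lambda^i)$ by flooding the band, so the weak form of the inequality is necessary. The equilibrium messages may depend on the full traffic laws, but the rules that a standard would have to specify do not.

\section{Limits of Dynamic Sharing}\label{sec:conv}

Call a traffic process \emph{monotone} if, for any two pasts $h\le h'$ of equal length and positive probability, the next level given $h'$ stochastically dominates the next level given $h$. Pasts are compared slot by slot. In this section we also assume supermodularity:
\begin{itemize}
\item[c)] $\partial\pi^i(x,\lambda^i)/\partial x$ is strictly increasing in $\lambda^i$ for every $x>0$.
\end{itemize}
Let $\bar\Lambda^i=\sum_tb_t\Lambda^i_t$ be the discounted average load, and let $\Psi=\sum_i\Var\bar\Lambda^i$. For stationary traffic,
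\begin{equation}\label{eq:psi}
\Psi=\frac{1-\delta}{1+\delta}\sum_i\sum_{k=-\infty}^{\infty}\delta^{|k|}\Cov(\Lambda^i_0,\Lambda^i_{|k|}).
\end{equation}
This is the power of the traffic fluctuations after a one-pole low-pass filter with bandwidth of order $1-\delta$.

\begin{theorem}\label{thm:conv}
Suppose c) holds and all traffic processes are monotone.
\begin{itemize}
\item[1)] For every $\delta$ and every choice of message sets, every Nash equilibrium has $\mathcal L\ge c\Psi$.
\item[2)] If in addition the traffic is stationary, \eqref{eq:part} holds and $\delta\ge\delta_0$ as in Theorem~\ref{thm:var}, then some PBE has $\mathcal L\le C'\Psi$.
\end{itemize}
Here $c>0$ depends only on $n,\Theta,W$ and the utilities, while $C'$ depends also on $w_f$ and $w_1$.
\end{theorem}

Under the assumptions of part 2), the autocovariance thus determines the least equilibrium loss up to constant factors. Theorem~\ref{thm:conv} is proved in Appendix~\ref{app:conv}.

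\section{Examples}\label{sec:ex}

First take the two-operator example of \cite{TGH}. There $\Theta=\{0,1\}$, $r(z)=\log_2(1+z)$ and $\pi^i(x,\lambda)=(24\lambda+1)^{0.5}(r(P)x)^{0.9}$, and the operators are busy with probabilities $1/4$ and $1/2$. Conditions a)--c) hold. Operators with equal traffic split the band equally, and a lone busy operator gets almost all of it. So \eqref{eq:part} holds with $w_1=W/8$, which exceeds $w_f$ when $r(P)\ge8$.

In units of $(r(P)W/2)^{0.9}$, static sharing yields a total of $5$, while the planner obtains
\[
\tfrac38\cdot2+\tfrac18\cdot10+\tfrac12\cdot2^{0.9}(1+5^{10})^{0.1}\approx6.665,
\]
a gain of $33.3\%$. Theorem~\ref{thm:var} approaches this gain as $\delta\to1$ for all independent, stationary, jointly ergodic traffic with these marginals. The one-for-one lending of \cite{TGH} with a fixed balance limit approaches at most half of it. Indeed, operator 1 can borrow in only $1/8$ of the slots, so trade occurs in at most $1/4$ of them instead of $1/2$.

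Next consider long bursts, assuming c) and \eqref{eq:part}. Let each operator have low traffic at the epochs of a stationary renewal process and high traffic otherwise. Let the gaps $Y$ satisfy $\Prob(Y>k)=(1+k)^{-a}$ with $a>1$. The hazard rate $1-(k/(k+1))^a$ decreases with the time $k$ since the last epoch, so the traffic is monotone. With $F(z)=\sum_{k\ge0}(1+k)^{-a}z^k$, the renewal equation gives
\[
(1-\delta)\sum_{k\ge0}\delta^k\Cov(\Lambda^i_0,\Lambda^i_k)=\frac{F(1)-F(\delta)}{F(1)^2F(\delta)}.
\]
By Theorem~\ref{thm:conv}, the least equilibrium loss as $\delta\to1$ is of exact order
\[
\begin{cases}
1-\delta,&a>2,\\
(1-\delta)\log\frac1{1-\delta},&a=2,\\
(1-\delta)^{a-1},&1<a<2.
\end{cases}
\]
In the last case the Hurst parameter is $H=(3-a)/2$, so the order is $(1-\delta)^{2-2H}$.

Finally, let each operator's traffic be independent Bernoulli trials given a nondegenerate random parameter, drawn once and not publicly observed. This traffic is monotone but not ergodic, and $\Psi$ does not tend to zero. Under c), no amount of patience makes sharing efficient.

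\section{Conclusion}\label{sec:end}

Nearly efficient spectrum sharing without payments does not require a Markov traffic model. For operators with independent traffic, it follows from joint ergodicity under the participation condition, or from limited predictability under strict individual rationality. For stationary monotone traffic and supermodular utilities, under the participation condition, the unavoidable loss is of the order of the low-frequency power of the traffic.

The schemes come from a minimax argument. We give no efficient algorithm for them and have not optimized the constants. We do not know whether \eqref{eq:part} can be weakened to strict individual rationality for all jointly ergodic traffic. Traffic that is dependent across operators is not covered.

\appendices

\section{A Minimax Reduction and Likelihood Ratios}\label{app:LR}

This appendix serves Theorems~\ref{thm:var} and~\ref{thm:link}. For the latter, revenue means average utility per slot and $v^j=\Exp_\mu u^j(a(\lambda),\lambda^j)$.

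\emph{1) Reduction.} The admissible schemes are those with the required exit level in Theorem~\ref{thm:var}, and all schemes in Theorem~\ref{thm:link}. They form a product of compact convex sets. An \emph{attack} consists of a target $j$ and a map from past messages to the current messages of all other operators. Its \emph{surplus} is the revenue of a truthful $j$ minus $v^j$. This is a continuous concave function of the scheme.

By conditioning on the others' traffic and randomization, it suffices to find one scheme with surplus at least $-\varepsilon$ against every attack, where $\varepsilon$ is the claimed error. By compactness we may restrict attention to finitely many attacks. By the minimax theorem, it then suffices to find, for each mixture of these attacks, a scheme with mean surplus at least $-\varepsilon$.

Fix a mixture. Let $\alpha_j$ be the probability that the target is $j$, and let $\mathsf Q^j$ be the law of the messages in that case. If $\alpha_j=0$, use any attack on $j$. Let $\Prob$ be the law when all operators are truthful. List the messages of each slot in the order $1,\dots,n$, and call each one a \emph{step}. At a step of $j$, both $\Prob$ and $\mathsf Q^j$ use the same transition kernel, which depends only on $j$'s own earlier messages. Define the kernels on null histories so that this remains true.

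Mix every kernel in slot $t$ with the uniform distribution on messages, giving the latter weight $\xi2^{-t}$. Replace $\alpha_j$ by $(1-\xi)\alpha_j+\xi/n$. When evaluating utilities and empirical distributions, treat messages as true levels and read \out{} as some fixed level. All laws change by $O(\xi)$ in total variation, and so does the mean surplus, uniformly over schemes. It is thus enough to prove the bound up to $O(\xi)$ for the perturbed laws and let $\xi\to0$. We keep the same notation. In Appendices~\ref{app:LR}--\ref{app:link}, $\Exp$ refers to the perturbed $\Prob$, under which the operators remain independent.

Let $L^j$ be $n\alpha_j$ times the likelihood ratio of $\mathsf Q^j$ to $\Prob$ for the steps so far. It is a positive martingale that \emph{does not change at the steps of $j$}. The initial values sum to $n$.

Cut time into windows $k=0,1,\dots$ with total weights $\beta_k$. Let $L_k=(L^j_k)_{j\in N}$ be the value just before window $k$, and let $U^j_k$ be the weighted average utility of $j$ in that window. Then $n$ times the mean surplus is
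\begin{equation}\label{eq:J}
\sum_k\beta_kJ_k,\qquad J_k=\Exp\sum_jL^j_{k+1}(U^j_k-v^j).
\end{equation}

\emph{2) The estimate.} For a positive vector $z$ and a nonempty $S\subseteq N$, let $A_S(z)$ and $G_S(z)$ be the arithmetic and geometric means of $(z^j)_{j\in S}$, and let $d_S=A_S-G_S$. Put
\[
\omega(z)=\big(\sqrt{\max z}-\sqrt{\min z}\big)^2,\qquad
h(z)=\sum_j\big(\sqrt{z^j}-1\big)^2,\qquad
\Delta_k=\sum_S\Exp\,d_S(L_k).
\]
Fix $R>1$ and list the operators in decreasing order of $L^j_k$. Let $S_k$ be the shortest initial segment after which $L^j_k$ drops by a factor greater than $R$, with $S_k=N$ if there is none. Then
\begin{equation}\label{eq:gap}
L^j_k\le R^nG_{S_k}(L_k)\ \text{ for }j\in S_k,\qquad
L^j_k\le\frac{\max L_k}R\ \text{ for }j\notin S_k .
\end{equation}
The schemes below use only the reports of $S_k$ in window $k$.

\begin{lemma}\label{lem:LR}
There is a constant $C_0$, depending only on $n$, such that:
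\begin{itemize}
\item[(i)] $\Delta_k$ is nondecreasing, $\Delta_k\le n2^n$, and $\Delta_k\le C_0\Exp\,\omega(L_k)$.
\item[(ii)] $\Exp\,h(L_k)\le C_0\Delta_k$.
\item[(iii)] There are positive processes $Z^S$, with $Z^N\equiv1$, such that $\Exp[Z^S_kY]\le n\Exp Y$ for every nonnegative function $Y$ of the messages of $S$ before window $k$. For every $K\ge1$ they satisfy
\[
X_k:=\Exp\sum_{j\in S_k}\big(L^j_{k+1}-KZ^{S_k}_{k+1}\big)_+
\le\epsilon_R(K)\Delta_{k+1}+2n^2R^n(\Delta_{k+1}-\Delta_k),
\]
where $\epsilon_R(K)$ depends only on $n,R,K$ and tends to $0$ as $K\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\omega_S$ be $\omega$ applied to the coordinates in $S$. For some $C$ depending only on $n$,
\begin{equation}\label{eq:amgm}
\omega_S/n\le d_S\le C\omega_S .
\end{equation}
For the left inequality, replace the largest and smallest coordinates by their geometric mean. This preserves $G_S$ and lowers $A_S$ by $\omega_S/|S|$. For the right one, scale the largest coordinate to $1$. If the smallest is below $1/4$, then $d_S\le1\le4\omega_S$. Otherwise apply Taylor's theorem at the all-ones vector, where $d_S$ and its gradient vanish. The left inequality also gives
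\begin{equation}\label{eq:max}
\max_{j\in S}z^j\le2G_S(z)+2n\,d_S(z).
\end{equation}

Let $\ell=L_{k+1}/L_k$, coordinatewise. Each coordinate has conditional mean one, and $\Exp A_S(L_k)=A_S(L_0)\le n$. Hence
\begin{equation}\label{eq:inc}
\Exp\,d_S(L_{k+1})-\Exp\,d_S(L_k)=\Exp\big[G_S(L_k)\,d_S(\ell)\big]\ge0 .
\end{equation}
With \eqref{eq:amgm} and $\omega_S\le\omega$, this proves (i).

Now define $Z^S$ step by step, starting from $A_S(L_0)$. Suppose a step multiplies $L$ coordinatewise by $z$. If the step belongs to a member of $S$, leave $Z^S$ unchanged. Otherwise multiply it by $A_S(z)$. Then $Z^S/Z^S_0$ is the likelihood ratio of a law in which the members of $S$ keep their own kernels. These kernels ignore everyone else, so the messages of $S$ have the same law as under $\Prob$. Thus $\Exp[Z^S_kY]=A_S(L_0)\Exp Y\le n\Exp Y$. Also $Z^N\equiv1$.

Put $\gamma=n/(n-1)$ and $g^S=G_S(L)/Z^S$. We claim that $Z^S(g^S)^\gamma$ is a supermartingale. At a step of $i\notin S$ it is multiplied by
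\[
G_S(z)^\gamma A_S(z)^{1-\gamma}\le A_S(z),
\]
and $A_S(z)$ has conditional mean one. At a step of $i\in S$ we have $z^i=1$, so the factor is $\prod_{j\in S\setminus\{i\}}(z^j)^{\gamma/|S|}$. The exponents sum to at most one, so its conditional mean is at most one by Jensen's inequality. This proves the claim.

Since $g^S_0\le1$, it follows that $\Exp[Z^S_k(g^S_k)^\gamma]\le A_S(L_0)=\Exp Z^S_k$. For the nonnegative function $\psi(g)=g^\gamma-1-\gamma(g-1)$, we obtain
\begin{equation}\label{eq:key}
\Exp\big[Z^S_k\psi(g^S_k)\big]\le\gamma\big(A_S(L_0)-\Exp\,G_S(L_k)\big)=\gamma\,\Exp\,d_S(L_k).
\end{equation}

The ratio $(\sqrt g-1)^2/\psi(g)$ is bounded on $[0,\infty)$, and $h\le2n\omega+2n(\sqrt{G_N}-1)^2$. So (ii) follows from \eqref{eq:amgm} and \eqref{eq:key} with $S=N$.

On the event $S_k=S$, \eqref{eq:gap} and \eqref{eq:max} give, for $j\in S$,
\[
L^j_{k+1}=L^j_k\ell^j\le2R^nZ^S_{k+1}g^S_{k+1}+2nR^nG_S(L_k)\,d_S(\ell).
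\]
Let $\epsilon=\sup_{g\ne1}(2R^ng-K)_+/\psi(g)$. Because $\gamma>1$, this is finite for $K>2R^n$ and tends to zero as $K\to\infty$. Then
\[
\big(L^j_{k+1}-KZ^S_{k+1}\big)_+\le\epsilon\,Z^S_{k+1}\psi(g^S_{k+1})+2nR^nG_S(L_k)\,d_S(\ell).
\]
Sum over $S$ and $j\in S$, and use \eqref{eq:inc} and \eqref{eq:key}. This proves (iii) with $\epsilon_R(K)=n\gamma\epsilon$; the bound is used only for large $K$.
\end{proof}

\section{Proof of Theorem \ref{thm:var}}\label{app:var}

Constants below depend only on the data listed in the theorem, and $C_K$ depends also on $K$. Let $w_0=(w_f+w_1)/2$. Averaging \eqref{eq:part} and summing over $i$ shows that $w_0<w_1\le W/n$.

Use windows of $T$ slots, and put $\eta=1-\delta^T$, so that $\beta_k=\eta(1-\eta)^k$. Let $e_k$ be the discount-weighted empirical distribution of the messages in window $k$. Set $D^S_k=2$ if a member of $S$ has sent \out{} by the end of that window. Otherwise let $D^S_k$ be the $\ell_1$ distance between the $S$-marginals of $e_k$ and $\mu$. Thus $D^S_k$ depends only on the messages of $S$, and $D^S_k\le D_k:=D^N_k\le2$. For truthful messages, $\eta e_k=\nu_{kT}-(1-\eta)\nu_{(k+1)T}$. Therefore
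\begin{equation}\label{eq:D}
\bar D^2:=\sup_k\Exp D_k^2\le4\sigma^2/\eta^2+O(\xi).
\end{equation}

\emph{1) The scheme.} For an allocation rule $y$, write $v^j(y)=\Exp_\mu\pi^j(y^j(\lambda),\lambda^j)$. At the start of window $k$, choose $y$ as follows.

If $S_k=S\ne N$, give $w_0$ to each operator outside $S$, and give
\[
y^j(\lambda)=\Exp_\mu[x^j_*\mid\lambda^S]+(w_1-w_0)/n
\]
to each $j\in S$. If $\lambda^S$ is $\mu$-null, give everyone $W/n$. The rule is feasible, because \eqref{eq:part} implies $\Exp_\mu[x^i_*\mid\lambda^S]\ge w_1$ for $i\notin S$. Let $\kappa>0$ be the least utility gain from an additional $(w_1-w_0)/n$ Hz within $[0,W]$. By Jensen's inequality,
\begin{equation}\label{eq:slack}
v^j(y)\ge v^j+\kappa\quad\text{for }j\in S.
\end{equation}
We fix $R=4nB/\kappa\ge2$.

If $S_k=N$, let $\zeta_k=1-\min L_k/\max L_k$. Obtain $y$ from $x_*$ by moving $s\zeta_k$ Hz from an operator with the smallest $L^j_k$ to one with the largest. Here $s$ is a constant with $0<s\le\frac12\min_{j,\lambda}x^j_*(\lambda)$. Since marginal utilities at $x_*(\lambda)$ all equal $q(\lambda)$, Taylor's theorem gives
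\[
\sum_jL^j_k\big(v^j(y)-v^j\big)\ge\big(s\min_\lambda q(\lambda)-Cs^2\big)\,\zeta_k^2\max L_k .
\]
Now $\zeta_k^2\max L_k\ge\omega(L_k)$. Fixing $s$ small, we get a constant $c_1\in(0,\kappa/4]$ with
\begin{equation}\label{eq:bonus}
\sum_jL^j_k\big(v^j(y)-v^j\big)\ge c_1\,\omega(L_k).
\end{equation}

In each slot of the window, apply $y$ to the current messages, provided that no member of $S_k$ has ever sent \out. Otherwise give everyone $W/n$. This scheme has exit level $w_0$, and
\begin{equation}\label{eq:fluct}
|U^j_k-v^j(y)|\le BD^{S_k}_k\quad\text{for }j\in S_k .
\end{equation}

\emph{2) One window.} Define
\[
F_k=\sum_\lambda\big(e_k(\lambda)-\mu(\lambda)\big)\sum_j\pi^j(x^j_*(\lambda),\lambda^j).
\]
Then $|F_k|\le nBD_k$. Since $\mu$ is the mean of $\nu_0$ for the true traffic, $\sum_k\beta_k\Exp F_k=O(\xi)$.

Define $\zeta_k$ by the same formula when $S_k\ne N$. We always have $\zeta_k^2\le32h(L_k)$. This is clear if $h(L_k)\ge1/4$. Otherwise every $\sqrt{L^j_k}$ exceeds $1/2$, and $\zeta_k\le4\sqrt{\omega(L_k)}\le4\sqrt{2h(L_k)}$.

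On the event $S_k=N$, split the sum in $J_k$ as
\[
\sum_jL^j_{k+1}\big(v^j(y)-v^j\big)+\sum_j\big(U^j_k-v^j(y)\big)+\sum_j(L^j_{k+1}-1)\big(U^j_k-v^j(y)\big).
\]
By \eqref{eq:bonus}, the first sum has conditional mean at least $c_1\omega(L_k)$, given the history before the window. The second differs from $F_k$ by at most $C\zeta_kD_k$ unless someone has sent \out. That event has probability $O(\xi)$, and the difference is bounded on it. For the third sum use \eqref{eq:fluct} and the inequality
\[
|z-1|\,D_k\le(\sqrt K+1)\,|\sqrt z-1|\,D_k+2(z-K)_+,\qquad z\ge0 .
\]
It shows that the third sum is at least
\[
-C_K\sqrt{h(L_{k+1})}\,D_k-2B\sum_j\big(L^j_{k+1}-KZ^N_{k+1}\big)_+ .
\]

On the event $S_k=S\ne N$, \eqref{eq:slack} and \eqref{eq:fluct} show that the sum in $J_k$ is at least
\[
\frac\kappa2\sum_{j\in S}L^j_{k+1}-B\sum_{j\notin S}L^j_{k+1}-2B\sum_{j\in S}L^j_{k+1}\ind\{BD^S_k>\kappa/2\}.
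\]
By \eqref{eq:gap} and the choice of $R$, the first two terms together have conditional mean at least $\frac\kappa4\max L_k\ge c_1\omega(L_k)$. In the last term, bound $L^j_{k+1}$ by $KZ^S_{k+1}+(L^j_{k+1}-KZ^S_{k+1})_+$. Lemma~\ref{lem:LR}(iii) and Markov's inequality give
\[
\Exp\big[Z^S_{k+1}\ind\{BD^S_k>\kappa/2\}\big]\le n(2B/\kappa)^2\bar D^2 .
\]
Also $\zeta_k\ge1/2$ on this event, so $0\ge F_k-2nB\zeta_kD_k$ there.

Add the contributions of all events. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:LR}(i) and (ii), with $c_2=c_1/C_0$,
\begin{equation}\label{eq:window}
J_k\ge\Exp F_k+c_2\Delta_k-2BX_k-C_K\big(\bar D\sqrt{\Delta_{k+1}}+\bar D^2\big)-O(\xi),
\end{equation}
uniformly in $k$.

\emph{3) Summation.} Let $\bar\Delta=\sum_k\beta_k\Delta_k$, which is finite. For $\eta\le1/2$,
\[
\sum_k\beta_k\Delta_{k+1}\le\frac{\bar\Delta}{1-\eta}\le(1+2\eta)\bar\Delta .
\]
Hence \eqref{eq:window} and Lemma~\ref{lem:LR}(iii) yield
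\[
\sum_k\beta_kJ_k\ge\big[c_2-4B\epsilon_R(K)-8Bn^2R^n\eta\big]\bar\Delta-C_K\big(\bar D\sqrt{2\bar\Delta}+\bar D^2\big)-O(\xi).
\]
Choose $K$ and $\eta_0\le1/2$ so that the bracket is at least $c_2/2$ whenever $\eta\le\eta_0$. If $1-\delta\le\eta_0/2$, there is a $T$ with $\eta\in[\eta_0/2,\eta_0]$. Minimizing over $\bar\Delta\ge0$ and using \eqref{eq:D} gives
\[
\sum_k\beta_kJ_k\ge-C\sigma^2-O(\xi).
\]
By the reduction in Appendix~\ref{app:LR}, some scheme with exit level $w_0$ secures $v^j-C\sigma^2$ to every $j$. Take $\delta_0\ge1-\eta_0/2$ large enough for \eqref{eq:patient}. Lemma~\ref{lem:enf} completes the proof. \qed

\section{Proof of Theorem \ref{thm:link}}\label{app:link}

Apply Appendix~\ref{app:LR} with $\beta_k=1/M$ for $0\le k<M$. When $S_k=S$, use the rule $\Exp_\mu[a\mid\lambda^S]$ throughout window $k$, defined arbitrarily if $\lambda^S$ is $\mu$-null. Let $D^S_k$ be the $\ell_1$ distance between the $S$-marginals of $e_k$ and $\mu$.

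By Jensen's inequality, $U^j_k\ge v^j-BD^S_k$ for $j\in S$. For $j\notin S$ we have $U^j_k\ge v^j-B$. By \eqref{eq:gap}, $\Exp\sum_{j\notin S_k}L^j_{k+1}\le n^2/R$. By Lemma~\ref{lem:LR}(iii),
\[
\Exp\sum_{j\in S_k}L^j_{k+1}D^{S_k}_k\le nK\sum_S\Exp\big[Z^S_{k+1}D^S_k\big]+2X_k\le n^22^nK\varepsilon'+2X_k+O(\xi).
\]
Average over $k$. The increments of $\Delta_k$ telescope, and $\Delta_k\le n2^n$, so
\[
\frac1M\sum_kJ_k\ge-B\Big[\frac{n^2}R+n^22^nK\varepsilon'+n2^{n+1}\Big(\epsilon_R(K)+\frac{2n^2R^n}M\Big)\Big]-O(\xi).
\]
Choose $R$, then $K$, then $M$ and $\varepsilon'$, so that $B$ times the bracket is at most $n\varepsilon$. \qed

\section{Proof of Theorem \ref{thm:folk}}\label{app:folk}

Here $\mu$ is the product of the $\mu^i$. Choose $w_0\in(w_f,W/n)$ and $\kappa>0$ such that, for all $i$ and $\lambda^i$,
\[
v^i\ge\Exp_\mu\pi^i(w_0,\cdot)+2\kappa,\qquad
\pi^i(W/n,\lambda^i)\ge\pi^i(w_0,\lambda^i)+\kappa .
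\]
Put $\theta=\kappa/(2B+2\kappa)$. It suffices to prove $V^i\ge v^i-4\varepsilon$ for $\varepsilon\le\kappa/5$. Take $M$ and $\varepsilon'$ from Theorem~\ref{thm:link}, reducing $\varepsilon'$ so that $B\varepsilon'\le\varepsilon$. Let each window have $m$ slots.

\emph{1) The menus.} For a law $\mathsf F$ of operator $i$'s traffic over one frame, define
\[
\chi^i(\mathsf F)=\frac2{m^2}\sum_{t<t'}\Exp_{\mathsf F}\big\|\mathsf F(\Lambda^i_{t'}\in\cdot\mid\Lambda^i_s,\ s\le t)-\mu^i\big\|,
\]
where the sum is over pairs of slots in a common window. Call $\mathsf F$ \emph{regular} if $\chi^i(\mathsf F)\le\chi_0$.

Consider a product of regular laws. Expand $(e_k(\lambda)-\mu(\lambda))^2$ as a sum over pairs of slots, and condition each off-diagonal term on the history up to its earlier slot. Two products of probabilities differ by at most the sum of the differences of their factors, so
\[
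\Exp\big(e_k(\lambda)-\mu(\lambda)\big)^2\le1/m+n\chi_0 .
\]
Fix $\chi_0>0$ so small that $\Exp\|e_k-\mu\|\le\varepsilon'$ for all large $m$. The same bound then holds for the empirical distribution of one operator with a regular law, compared with $\mu^i$.

An operator's \emph{forecast} for a frame is the conditional law of its traffic in that frame, given its earlier traffic. By \eqref{eq:forget}, the mean of $\chi^i$ at the forecast is at most $\frac{2M}m\sum_{\tau=1}^m\phi(\tau)$, which tends to zero. Fix $\rho>0$ with $B\rho(1+n/\theta)\le\varepsilon/2$. Take $m$ so large that every forecast is irregular with probability at most $\rho$. Let the menu of $i$ be a finite set of regular laws that comes within $\ell_1$ distance $\varepsilon'$ of every regular law. Theorem~\ref{thm:link} applies to each tuple of menu entries. So far the traffic has entered only through the $\mu^i$ and $\phi$.

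\emph{2) One frame.} Say that $i$ plays a frame \emph{honestly} if it names a menu entry nearest to its forecast and reports truthfully. Call a frame \emph{live} if nobody sent \out{} before it. If a rival sends \out{} within a live frame, imagine that the frame is completed with fixed default messages from the rivals. This changes the allocation in at most one frame, and hence changes any revenue by at most $B(1-\delta)Mm$.

Condition on all events before a live frame for which $i$'s forecast is regular. Honest play gives an expected average utility of at least $v^i-\varepsilon-B\varepsilon'$, whatever $i$ reported earlier and whatever the others do. For $\delta$ near 1, the expected discount-weighted average is therefore at least $v^i-3\varepsilon$. The corresponding average with constant bandwidth $w_0$ is at most $\Exp_\mu\pi^i(w_0,\cdot)+2\varepsilon$. Honest play is thus better by at least $2\kappa-5\varepsilon\ge\kappa$. In a frame that is not live, an operator that has not sent \out{} receives $W/n$, which is again better than $w_0$ by at least $\kappa$.

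\emph{3) The equilibrium.} Let $I^i_t$ indicate that slot $t$ lies in a frame for which $i$'s forecast is irregular, and put
\[
Y^i_t=\Exp\Big[\sum_{s\ge0}b_sI^i_{t+s}\ \Big|\ \Lambda^i_0,\dots,\Lambda^i_t\Big].
\]
Restrict the message game by allowing $i$ to send \out{} in slot $t$ only if $Y^i_t>\theta$. By Lemma~\ref{lem:enf}, the restricted game has a sequential equilibrium.

The restriction does not bind. Suppose nobody has exited and $Y^i_t\le\theta$. Sending \out{} yields exactly $w_0$ forever. Instead, $i$ can finish the current frame with arbitrary reports and play all later frames honestly. By step 2), under any beliefs about the others, this is better by at least
\[
\kappa-(B+\kappa)Y^i_t-2(B+\kappa)(1-\delta)Mm\ \ge\ \frac\kappa2-2(B+\kappa)(1-\delta)Mm,
\]
which is positive for $\delta$ near 1. The equilibrium continuation is at least as good. Messages have no effect in the exit state. Giving the forbidden messages sufficiently small trembles leaves the limiting beliefs before that state unchanged. We therefore have a sequential equilibrium of the unrestricted message game. By Lemma~\ref{lem:enf}, Profile~\ref{prof:2} is a PBE for $\delta$ near 1.

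\emph{4) The revenues.} Let $\tau_j$ be the first slot with $Y^j_t>\theta$. It is a stopping time of $j$'s traffic, so
\[
\theta\,\Exp\delta^{\tau_j}\le\Exp\sum_{t\ge\tau_j}b_tI^j_t\le\rho .
\]
Suppose $i$ plays every frame honestly against the others' equilibrium strategies. Nobody exits before $\min_j\tau_j$, so the frames that are not live have expected total weight at most $n\rho/\theta$. Frames with an irregular forecast for $i$ have expected total weight at most $\rho$. The equilibrium revenue is at least the revenue from this play, so
\[
V^i\ge v^i-3\varepsilon-B\rho(1+n/\theta)-B(1-\delta)Mm\ge v^i-4\varepsilon
\]
for $\delta$ near 1. All thresholds on $\delta$ depend only on the constants already chosen. \qed

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

Generate each $\Lambda^i_t$ by applying its conditional quantile function to a fresh uniform random variable. By monotonicity and induction, the traffic is a nondecreasing function of these variables. For the same reason, a larger past leads to a larger future when the later uniform variables are held fixed.

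\emph{1) Lower bound.} We use a change of measure of Cram\'er--Rao type. Constants depend only on $n,\Theta,W$ and the utilities. Fix a Nash equilibrium with loss $\mathcal L$. By \eqref{eq:orth}, its bandwidth vectors lie in $\mathcal X$.

By a) and b), each $\pi^i(\cdot,\lambda^i)$ lies below its tangent at $x^i_*(\lambda)$ by at least a constant times the squared distance from that point. The tangents have the common slope $q(\lambda)>0$, and $\sum_ix^i_t\le W=\sum_ix^i_*(\Lambda_t)$. Hence
\begin{equation}\label{eq:quad}
\Exp\sum_tb_t\big(x^i_t-x^i_*(\Lambda_t)\big)^2\le C\mathcal L .
\end{equation}
Also, $x^i_*$ is strictly increasing in $\lambda^i$. If it were not, raising $\lambda^i$ would raise $q$ by c). Every other share would then fall, and the shares could not sum to $W$.

Fix $i$, let $D=\max\Theta-\min\Theta$, and put
\[
f=1+\frac{\bar\Lambda^i-\Exp\bar\Lambda^i}{2D}\in\big[\tfrac12,\tfrac32\big].
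\]
Let $\mathsf Q$ have density $f$ with respect to the law of $\Lambda^i$. Its kernel after a past $\hat h$ is the true kernel reweighted in proportion to $\Exp[f\mid\hat h,\Lambda^i_t]$, which is nondecreasing in $\Lambda^i_t$. So it stochastically dominates the true kernel after $\hat h$, and hence the true kernel after any past $h\le\hat h$. Using private randomness, operator $i$ can therefore generate, slot by slot, a fictitious process $\hat\Lambda$ with law $\mathsf Q$ such that $\hat\Lambda_t\ge\Lambda^i_t$ always.

Let $i$ deviate by playing its equilibrium strategy as if its traffic were $\hat\Lambda$, and write $\Exp'$ for the resulting expectation. The law of $\hat\Lambda$, the rivals' traffic and the bandwidths is then the equilibrium law with density $f$. Put
\[
m=\Exp'\sum_tb_t\ind\{\hat\Lambda_t\ne\Lambda^i_t\}.
\]
Then
\begin{equation}\label{eq:mis}
Dm\ge\Exp'\sum_tb_t(\hat\Lambda_t-\Lambda^i_t)=\Exp\big[(f-1)\bar\Lambda^i\big]=\frac{\Var\bar\Lambda^i}{2D}.
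\end{equation}

Let $\hat x_t=x^i_*(\hat\Lambda_t,\Lambda^{-i}_t)$ and $E_t(a)=\pi^i(x^i_t,a)-\pi^i(\hat x_t,a)$, where $\hat\Lambda=\Lambda^i$ in equilibrium. Since $\hat x_t$ takes finitely many interior values, $|E_t(a)|\le C|x^i_t-\hat x_t|$ for all $a\in\Theta$. The gain from the deviation equals
\begin{multline*}
\Exp'\sum_tb_t\big[\pi^i(\hat x_t,\Lambda^i_t)-\pi^i(x^i_*(\Lambda_t),\Lambda^i_t)\big]
+\Exp\Big[(f-1)\sum_tb_tE_t(\Lambda^i_t)\Big]\\
+\Exp'\sum_tb_t\big[E_t(\Lambda^i_t)-E_t(\hat\Lambda_t)\big].
\end{multline*}
The first term is at least $c_3m$ for a constant $c_3>0$, because every overstatement strictly raises $\hat x_t$. By the Cauchy--Schwarz inequality, \eqref{eq:quad} and \eqref{eq:mis}, the second has absolute value at most $C\sqrt{m\mathcal L}$. The summands of the third vanish unless $\hat\Lambda_t\ne\Lambda^i_t$. By the Cauchy--Schwarz inequality, \eqref{eq:quad} and $f\le3/2$, it too has absolute value at most $C\sqrt{m\mathcal L}$.

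The gain is not positive, so $c_3m\le2C\sqrt{m\mathcal L}$, and hence $\mathcal L\ge(c_3/2C)^2m$. Apply \eqref{eq:mis} and average over $i$ to obtain $\mathcal L\ge c\Psi$.

\emph{2) Upper bound.} Let $D_0$ be the smallest gap between levels in $\Theta$, and let $Y=\sum_i\bar\Lambda^i/D_0$. Raising one $\Lambda^i_t$ increases $Y$ by at least $b_t$ and changes $\nu_0(\lambda)$ by at most $b_t$. Thus $Y+\nu_0(\lambda)$ and $Y-\nu_0(\lambda)$ are both nondecreasing functions of the uniform variables.

Bounded nondecreasing functions of independent random variables have nonnegative covariance \cite{EPW}. Applied to finite truncations of the sums, and then in the limit, this gives
\[
\Var\nu_0(\lambda)\le\Var Y=\Psi/D_0^2 .
\]
By stationarity, $\sigma^2=\Exp\|\nu_0-\mu\|^2\le|\Theta|^{2n}\Psi/D_0^2$. Theorem~\ref{thm:var} now gives a PBE with $\mathcal L\le C'\Psi$. \qed

\begin{thebibliography}{99}
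\bibitem{EPT} R. Etkin, A. Parekh, and D. Tse, ``Spectrum sharing for unlicensed bands,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 25, no. 3, 2007.
\bibitem{TGH} F. Teng, D. Guo, and M. L. Honig, ``Sharing of unlicensed spectrum by strategic operators,'' arXiv:1408.2572.
\bibitem{LTWW} W. E. Leland, M. S. Taqqu, W. Willinger, and D. V. Wilson, ``On the self-similar nature of Ethernet traffic (extended version),'' \emph{IEEE/ACM Trans. Netw.}, vol. 2, no. 1, 1994.
\bibitem{WTSW} W. Willinger, M. S. Taqqu, R. Sherman, and D. V. Wilson, ``Self-similarity through high-variability: Statistical analysis of Ethernet LAN traffic at the source level,'' \emph{IEEE/ACM Trans. Netw.}, vol. 5, no. 1, 1997.
\bibitem{FLM} D. Fudenberg, D. Levine, and E. Maskin, ``The folk theorem with imperfect public information,'' \emph{Econometrica}, vol. 62, no. 5, 1994.
\bibitem{JS} M. O. Jackson and H. F. Sonnenschein, ``Overcoming incentive constraints by linking decisions,'' \emph{Econometrica}, vol. 75, no. 1, 2007.
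\bibitem{BGS} S. R. Balseiro, H. Gurkan, and P. Sun, ``Multiagent mechanism design without money,'' \emph{Oper. Res.}, vol. 67, no. 5, 2019.
\bibitem{BJ} M. Blanchard and P. Jaillet, ``Near-optimal mechanisms for resource allocation without monetary transfers,'' arXiv:2408.10066.
\bibitem{ET} J. F. Escobar and J. Toikka, ``Efficiency in games with Markovian private information,'' \emph{Econometrica}, vol. 81, no. 5, 2013.
\bibitem{HTV} J. H\"orner, S. Takahashi, and N. Vieille, ``Truthful equilibria in dynamic Bayesian games,'' \emph{Econometrica}, vol. 83, no. 5, 2015.
\bibitem{OS} W. Olszewski and M. Safronov, ``Efficient chip strategies in repeated games,'' \emph{Theor. Econ.}, vol. 13, no. 3, 2018.
\bibitem{CLRT} E. Cs\'oka, H. Liu, A. Rodivilov, and A. Teytelboym, ``A collusion-proof efficient dynamic mechanism,'' working paper, 2024.
\bibitem{Csoka} E. Cs\'oka, ``Prior-free collusion-proof dynamic mechanisms,'' arXiv:2511.15727.
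\bibitem{Lin} D. X. Lin, C. Onyeze, G. Fikioris, S. Banerjee, and \'E. Tardos, ``Non-monetary mechanisms for stochastic scheduling via sampled pairwise externality compensation,'' arXiv:2610.25067.
\bibitem{Alon} N. Alon, B. Gunby, X. He, E. Shmaya, and E. Solan, ``Identifying the deviator,'' arXiv:2203.03744.
\bibitem{IH} H. Inaltekin and S. V. Hanly, ``Optimality of binary power control for the single cell uplink,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 10, 2012.
\bibitem{FL} D. Fudenberg and D. Levine, ``Subgame-perfect equilibria of finite- and infinite-horizon games,'' \emph{J. Econ. Theory}, vol. 31, no. 2, 1983.
\bibitem{EPW} J. D. Esary, F. Proschan, and D. W. Walkup, ``Association of random variables, with applications,'' \emph{Ann. Math. Statist.}, vol. 38, no. 5, 1967.
\end{thebibliography}

\end{document}
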